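# How Many Records per Client Does Unified Group Fairness Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The unified group fairness risk of Zhang et al. (2021) is the loss of the worst subgroup, where a subgroup is a client paired with one of $A$ attribute values. Small clients have no records in most of their subgroups. We determine how many records each client needs if a federation is to minimize the expected unified risk of a new client within a small error $\varepsilon$. We assume i.i.d. clients, bounded losses and a finite model class.

With unlimited clients, the answer is $\Theta(A^{1/2}/\varepsilon)$ when subgroups have equal mass. It is $\Theta(A^{3/4}/\varepsilon)$ when the masses vary between clients and are only known to be at least $1/(2A)$. Learning is therefore possible when almost every subgroup is unobserved. The saving is expensive. The empirical unified risk works with $O(A\log A/\varepsilon^2)$ records per client, and for each $\gamma\in(0,1/2)$ and large $A$, beating this by more than a constant depending on $\gamma$ requires $\exp(A^{1/2-\gamma})$ clients.

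## 1 Introduction

A federated model can be accurate on every client, and on every demographic group overall, while failing one group at one client. Zhang et al. (2021) guard against this by splitting each client by a sensitive attribute and minimizing the largest risk among the resulting subgroups. They prove that this *unified risk* dominates the client-level and attribute-level risks. Their evidence for newly added clients is experimental.

Splitting has a statistical cost. The attribute may be a class label or a combination of several traits, so its number of values $A$ can exceed the size of a local dataset. Pooling the data does not help directly, because different clients may have different worst subgroups. This raises a question: *how much data must each client hold before a federation can learn to protect the worst subgroup of a new client?*

One might expect to need at least one record per subgroup. For i.i.d. clients, bounded losses and finite model classes, we show that far fewer can suffice. Our contributions are the following.

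(i) We determine the required number of records per client, up to absolute constants, when the number of clients is unlimited and $\varepsilon$ is small. It rises from $A^{1/2}/\varepsilon$ for equal subgroup masses to $A^{3/4}/\varepsilon$ for arbitrary masses of at least $1/(2A)$.

(ii) To do so, we find the order of the best polynomial approximation to the worst-subgroup risk, jointly in the degree and the dimension, with no logarithmic loss.

(iii) We show that for large $A$, the empirical unified risk uses the optimal order of records among all learners with at most $\exp(A^{1/2-\gamma})$ clients. For equal masses and fixed small $\varepsilon$, the exponent $1/2$ is sharp. Crossing it lowers the requirement from $A\log A$ to $\sqrt A$.

## 2 Related Work

**Worst-Group Fairness.** The unified risk combines agnostic federated learning (Mohri et al. 2019) with group distributionally robust optimization (Sagawa et al. 2020). Mo et al. (2024) study generalization to groups drawn from a super-population. For a single distribution, Monteiro Paes et al. (2023) show that testing the largest group gap takes $\Omega(A/\varepsilon^2)$ samples. They obtain a $\sqrt A$ dependence by relaxing the maximum to a conditional value-at-risk. We keep the maximum and use many clients.

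**Learning Populations.** Tian et al. (2017) learn a population of coin biases to error $\Theta(1/n)$ from $n$ tosses per coin. Our use of unbiased polynomial estimators and moment matching follows theirs, and the dependence $1/\varepsilon$ originates there. Their multivariate result observes every coordinate of every individual, so it does not cover $n<A$. Li et al. (2015) learn general mixtures from short samples. Vinayak et al. (2019) show that $N$ coins give the gradual improvement $\max\{1/n,1/\sqrt{n\log N}\}$. Our Theorem 3 rules out such a gradual gain for the unified risk until $N$ is enormous.

Noisy population recovery is close to the case where each subgroup risk takes two known values. At fixed noise and accuracy it needs $\exp(\Theta(A^{1/3}))$ individuals (Polyanskiy et al. 2017; De et al. 2017). With a continuum of risks we obtain the exponent $1/2$.

**Approximate Degree.** The OR function has approximate degree $\Theta(\sqrt A)$ (Nisan and Szegedy 1994). Our lower bounds use their idea of reducing to one variable and bounding a derivative. The exponent $3/4$ is known for surjectivity: Sherstov (2018) proved the upper bound, and Bun et al. (2018) matched it up to logarithms. Those results suggested our exponent, and their composition of dual witnesses suggested our product constructions. Our target is a maximum of ratios of real variables, and we use band-limited functions to get tight bounds at every accuracy. The recursion in Section 5.1 is a polynomial version of the robust quantum search of Høyer et al. (2003).

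## 3 Problem Formulation

### 3.1 Preliminaries on Client Populations

A record is a labelled example $x$ with an attribute $k\in[A]$, where $A\ge2$. A client is a distribution $P$ of records. Write $\pi_k$ for the mass of attribute $k$ and $P_k$ for the conditional law of $x$. We assume known bounds
$$\pi_k\in\{0\}\cup[p,q],$$
and we always work in one of two cases:

- **balanced:** $p=q=1/A$;
- **skewed:** $0<p\le 1/(2A)$ and $2/A\le q\le1$.

There are $N$ clients, drawn independently from an unknown population $\Pi$. Each supplies $n$ independent records. The model class $\Theta$ is finite, and the loss $\ell(\theta,x)$ lies in $[0,1]$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.2 Unified Risk on a New Client

The unified uncertainty set of a client consists of all mixtures of its subgroups. The worst mixture is a single subgroup, so the expected unified risk of a new client is
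$$\mathcal R(\theta)=\mathbb E_{P\sim\Pi}\ \max_{k:\pi_k>0}\ \mathbb E_{x\sim P_k}\ell(\theta,x).$$

**Problem 1.** Output $\hat\theta\in\Theta$ with $\mathcal R(\hat\theta)\le\min_\theta\mathcal R(\theta)+\varepsilon$. A learner *succeeds* if it does so with probability at least $2/3$ for every population obeying the mass bounds.

*Remark.* For zero-one loss, $1-\mathcal R$ is the expected value, on a new client, of the Robustness metric of Zhang et al. Without the split into subgroups, the objective would be the mean loss, and one record per client would suffice.

## 4 Data Requirements of the Unified Risk

We first state an approximation theorem, and then give the requirements on records and clients.

### 4.1 Polynomial Approximation

A model and a client determine a *loss table* $w=(a_k,b_k)_{k\le A}$, where
$$a_k=\pi_k\,\mathbb E_{P_k}\ell(\theta,x),\qquad b_k=\pi_k-a_k.$$
Let $\mathcal D$ be the compact set of nonnegative tables of total mass one that obey the mass bounds. On $\mathcal D$, the worst-subgroup risk is the continuous function
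$$F(w)=\max_k\frac{a_k}{\max\{a_k+b_k,\,p\}}.$$
Let $E_n$ be the uniform distance on $\mathcal D$ from $F$ to the polynomials of total degree at most $n$. Define
$$\Lambda=\frac{\min\{\sqrt{Aq},\,A^{1/4}\}}{\sqrt p}.$$

**Theorem 1.** *In the balanced and skewed cases, for every $n\ge1$,*
$$c\min\{1,\Lambda/n\}\le E_n\le C\min\{1,\Lambda/n\}.$$

Appendices B and C contain the proof. The law of $n$ records depends on the table through polynomials of degree $n$, which leads to our main result.

### 4.2 Records per Client

**Theorem 2.** *In the balanced and skewed cases, the following hold for $0<\varepsilon\le c$.*

*(a) If $n\ge C\Lambda/\varepsilon$ and $N\ge A^{C\Lambda/\varepsilon}\log(2|\Theta|)$, the learner of Section 5 succeeds.*

*(b) There is a problem with two classifiers and zero-one loss on which, if $n\le c\Lambda/\varepsilon$, no learner succeeds for any $N$.*

The proof is in Appendix D. The lower bound allows the learner to see all raw data, and its instances have no subgroup of zero mass.

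### 4.3 Number of Clients

The *plug-in learner* computes each client's empirical unified risk, which is the largest mean loss among its observed subgroups. It then minimizes the average of these values over clients.

**Theorem 3.** *In the balanced and skewed cases, let $0<\varepsilon\le1/32$.*

*(a) If $n\ge C\log A/(p\varepsilon^2)$ and $N\ge C\log(2|\Theta|)/\varepsilon^2$, the plug-in learner succeeds.*

*(b) For every $\gamma\in(0,1/2)$ there are $c_\gamma,A_\gamma>0$ such that no learner succeeds on the problem of Theorem 2(b) when*
$$A\ge A_\gamma,\qquad n\le \frac{c_\gamma\log A}{p\varepsilon^2},\qquad N\le\exp(A^{1/2-\gamma}).$$

Appendix E gives the proof. Together, Theorems 2 and 3 yield an abrupt transition.

**Corollary 4.** *Take the balanced case with two models, a fixed sufficiently small $\varepsilon$, and $N=\lceil\exp(A^\beta)\rceil$ for fixed $\beta>0$. As $A\to\infty$, the worst-case number of records needed per client is $\Theta(A\log A)$ if $\beta<1/2$, and $\Theta(\sqrt A)$ if $\beta>1/2$.*

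### 4.4 Discussion: Skew and Several New Clients

The orders of $n$ are as follows.

| Subgroup masses | Plug-in threshold | Unlimited clients |
|---|---|---|
| all equal to $1/A$ | $A\log A/\varepsilon^2$ | $A^{1/2}/\varepsilon$ |
| in $[1/(2A),\kappa/A]$, with $2\le\kappa\le\sqrt A$ | $A\log A/\varepsilon^2$ | $(\kappa A)^{1/2}/\varepsilon$ |
| at least $1/(2A)$ | $A\log A/\varepsilon^2$ | $A^{3/4}/\varepsilon$ |

The plug-in threshold depends only on how small a subgroup can be. The limit with unlimited clients also depends on how large one can be.

The threshold $\Lambda/\varepsilon$ also holds for the expected unified risk of a fresh federation of $m$ clients, $\mathbb E\max_{i\le m}F(w_i)$, with all constants depending on $m$. Appendix D includes this extension.

## 5 Algorithm and Analysis

We now construct the approximating polynomial and the learner. Informally, a maximum over $A$ subgroups can be approximated using products of only $\sqrt A$ factors. In square-root coordinates, each factor needs frequencies of size $1/(\varepsilon\sqrt p)$. Different subgroups occupy orthogonal directions, so a product has frequencies of Euclidean size $A^{1/4}/(\varepsilon\sqrt p)$. This size controls the degree.

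### 5.1 A Search Polynomial

Let $J=\lceil\log_9A\rceil$. For bits $B_{k,j}$ with $k\in[A]$ and $0\le j\le J$, set
$$r_{k,0}=\frac{B_{k,0}}A,\qquad s_j=\sum_k r_{k,j},\qquad r_{k,j+1}=(3-4s_j)^2\,r_{k,j}B_{k,j+1},$$
and let $T(B)=\prod_{j=0}^J(1-s_j)$. This polynomial detects a row of ones. Its degree in column $j$ decreases geometrically with $j$.

### 5.2 Smoothing in Square-Root Coordinates

For $v\in\mathbb R^2$ let $\rho(v)=v_1^2/\max\{|v|^2,p\}$. For $u\in(\mathbb R^2)^A$ let $R(u)=\max_k\rho(u_k)$. Then $F(w)=R(\sqrt w)$, with square roots taken entrywise.

Fix a random vector $\xi\in\mathbb R^2$ with a radial Schwartz density whose Fourier transform is supported in the unit disc. Take independent copies $\xi_{k,j}$. For a threshold $t$ and a width $\eta>0$, define
$$\sigma_j=\frac{20\,(\mathbb E|\xi|^2)^{1/2}(3/2)^j}{\eta\sqrt p},\qquad B_{k,j}=\mathbf 1\big[\rho(u_k+\xi_{k,j}/\sigma_j)>t\big],\qquad T_{t,\eta}(u)=\mathbb E\,T(B).$$
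Choose an integer $L\ge0$ with $2^L\eta\ge1$, and combine these tests:
$$G_t=\prod_{l=0}^L\big(T_{t+2^l\eta,\;2^{l/4}\eta}\big)^5,\qquad g=\int_0^1(1-G_t)\,dt.$$
Appendix B shows that $g$ is entire and even in every coordinate. Its homogeneous Taylor term of degree $2j$, evaluated at $\sqrt w$, is therefore a homogeneous polynomial $Q_j(w)$ of degree $j$. Put $Q=\sum_{j=0}^nQ_j$.

### 5.3 The Federated Estimator

For a model $\theta$, encode a record $(x,k)$ as the table with $(\ell(\theta,x),1-\ell(\theta,x))$ in position $k$ and zeros elsewhere. Given the client, these tables $V_1,\dots,V_n$ are independent with mean $w$. Let $\widetilde Q_j$ be the symmetric $j$-linear form of $Q_j$. Each client reports
$$U(\theta)=\sum_{j=0}^n\widetilde Q_j(V_1,\dots,V_j),$$
which has conditional mean $Q(w)$. The server returns the model with the least average report. This takes one round of communication. We make no claim of computational efficiency.

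### 5.4 Error Analysis

**Theorem 5.** *Take $\eta=C_0\Lambda/n$ for a suitable absolute constant $C_0$. Then $|Q-F|\le C\Lambda/n$ on $\mathcal D$, and $|U(\theta)|\le A^{Cn}$.*

Appendix B contains the proof. For target accuracy $\varepsilon$, the learner uses only the first $\lceil C\Lambda/\varepsilon\rceil$ records of each client.

## 6 Conclusion

With enough i.i.d. clients, the expected unified risk of a new client can be minimized from far fewer records than subgroups. Skew in the attribute proportions raises the exponent from $1/2$ to $3/4$. With at most $\exp(A^{1/2-\gamma})$ clients, the empirical unified risk already uses the optimal order of records. For $p=1/(2A)$ and $q=1$, we have not determined the trade-off when $\log N$ lies between $A^{1/2}$ and $A^{3/4}$.

## Appendix A: Standard Tools

The *spectrum* of a function is the support of its distributional Fourier transform. We use the following classical facts (see Boas 1954 and Hörmander 1983 for the first two).

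1. **Paley–Wiener–Schwartz.** A tempered distribution with compact spectrum is an entire function. A bounded continuous $f$ on $\mathbb R^d$ has spectrum in the ball of radius $\sigma$ exactly when it has an entire extension with $|f(z)|\le\|f\|_\infty e^{\sigma|\operatorname{Im}z|}$. The spectrum of a product of such functions lies in the sum of their spectra.
2. **Bernstein.** If $f$ is entire on $\mathbb C$, $|f(\zeta)|\le Me^{\tau|\zeta|}$ for some $M$, and $|f|\le1$ on $\mathbb R$, then $|f^{(j)}(0)|\le\tau^j$.
3. **Markov and Chebyshev.** A polynomial $f$ of degree at most $d$ with $|f|\le1$ on $[0,1]$ satisfies $|f'|\le2d^2$ there, and $|f(2)|\le6^d$.
4. **Duality.** Suppose a continuous function on a compact subset of $\mathbb R^d$ has uniform distance $e_0>0$ from the polynomials of degree at most $n$. Then there are two probability measures on that set with equal moments through degree $n$, under which its means differ by $2e_0$.

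## Appendix B: Proof of Theorem 5

Since $E_n\le1$ trivially, this also proves the upper bound in Theorem 1.

**Lemma 6.** *The polynomial $T$ has degree at most $5\sqrt A\,3^{-j}$ in the variables of column $j$. On Boolean inputs:*

*(a) $0\le T\le1$;*

*(b) $1-T\le A^{-1}\sum_k\sum_j9^jB_{k,0}\cdots B_{k,j}$;*

*(c) if some row consists of ones, then $T\le e^{-3/8}$.*

*Proof.* For $i\ge j$, the degree of $s_i$ in column $j$ is at most $3^{i-j}$. Summing over $i\le J$ and using $3^J\le3\sqrt A$ gives the degree bound.

The map $s\mapsto s(3-4s)^2$ sends $\sin^2\vartheta$ to $\sin^23\vartheta$. By induction every $s_j$ lies in $[0,1]$, which gives (a). Part (b) follows from $1-T\le\sum_js_j$ and $(3-4s_j)^2\le9$.

If row $k$ consists of ones, then
$$s_J\ge r_{k,J}=\frac{9^J}A\prod_{j<J}\Big(1-\frac43s_j\Big)^2\ge1-\frac83\sum_{j<J}s_j .$$
Hence $\sum_{j\le J}s_j\ge3/8$, and (c) follows. ∎

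**Step 1: one test.** The function $\rho$ is $2/\sqrt p$-Lipschitz. Markov's inequality for $|\xi|^2$ gives
$$\Pr\big(B_{k,j}\ne\mathbf 1[\rho(u_k)>t]\big)\le\frac1{100}\Big(\frac49\Big)^j\frac{\eta^2}{(\rho(u_k)-t)^2}.$$
If $R\ge t+\eta$, the maximizing row consists of ones except with probability at most $0.018$. If $R\le t-\eta$, each bit is one with probability at most $\delta=\eta^2/(100(t-R)^2)\le1/100$, and $\sum_j9^j\delta^{j+1}\le2\delta$. The bits are independent, so Lemma 6 yields
$$T_{t,\eta}\le\frac34\ \text{ if } R\ge t+\eta,\qquad 1-T_{t,\eta}\le\frac{\eta^2}{(t-R)^2}\ \text{ if } R\le t-\eta.\tag{1}$$

**Step 2: accuracy of $g$.** The second bound in (1) gives
$$\int_R^1(1-G_t)\,dt\le5\sum_{l\ge0}\int_0^\infty\frac{2^{l/2}\eta^2}{(s+2^l\eta)^2}\,ds\le18\eta .$$
If $0\le t\le R-2^{l+1}\eta$, the first bound applies to the factors $0,\dots,l$. Since $(3/4)^5<1/4$, we get $G_t\le4^{-l-1}$. Thus
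$$\int_0^RG_t\,dt\le2\eta+\sum_{l\ge0}2^{l+1}\eta\,4^{-l-1}=3\eta.$$
The difference of these two integrals is $g-R$, so $|g-R|\le18\eta$.

**Step 3: growth.** Replace $T$ by its multilinear reduction, which raises no column degree. By independence, $T_{t,\eta}(u)$ is this polynomial evaluated at the numbers $f_j(u_k)=\mathbb EB_{k,j}$.

Each $f_j$ is an indicator convolved with the density of $\xi/\sigma_j$. It is therefore entire, even in both coordinates, and satisfies $|f_j(z)|\le e^{\sigma_j|\operatorname{Im}z|}$, uniformly in $t$. It follows that $g$ is entire and even in every coordinate.

Let $X=\{u:|u|\le1,\ \max_k|u_k|^2\le q\}$, which contains $\sqrt w$ for all $w\in\mathcal D$. In column $j$, a monomial of $T$ uses a set $S_j$ of at most $5\sqrt A\,3^{-j}$ rows. For $u\in X$,
$$\sum_j\sigma_j\sum_{k\in S_j}|u_k|\le\sum_j\sigma_j\min\Big\{|S_j|\sqrt q,\sqrt{|S_j|}\Big\}\le\frac{C\Lambda}\eta\sum_j\Big(\frac{3}{2\sqrt3}\Big)^j\le\frac{C\Lambda}\eta .$$
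This bounds the exponential type of $\zeta\mapsto T_{t,\eta}(\zeta u)$. Types add over the factors of $G_t$, and $\sum_l2^{-l/4}<\infty$. Hence, for some finite $M$,
$$|g(\zeta u)|\le Me^{\tau|\zeta|}\qquad(u\in X,\ \zeta\in\mathbb C),\qquad \tau=C\Lambda/\eta.$$
Choose $C_0$ so that $\tau=n/e$.

**Step 4: truncation.** On real inputs $0\le g\le1$. By Bernstein's inequality, the Taylor term of degree $j$ is at most $\tau^j/j!\le(n/j)^j$ in absolute value on $X$. The terms with $j>2n$ sum to at most $4^{-n}$. Therefore
$$|Q-F|\le18\eta+4^{-n}\le C\Lambda/n\quad\text{on }\mathcal D.$$

**Step 5: size of a report.** If $w\ge0$ and $\|w\|_1\le1/A$, then $\sqrt w\in X$, so $|Q_j(w)|\le e^\tau$. By homogeneity, $|Q_j(w)|\le e^\tau(A\|w\|_1)^j$ for all $w\ge0$. Polarization gives
$$|\widetilde Q_j(V_1,\dots,V_j)|\le\frac1{j!}\sum_{S\subseteq[j]}\Big|Q_j\Big(\sum_{i\in S}V_i\Big)\Big|\le e^\tau(2eA)^j .$$
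Summing over $j\le n$ proves $|U|\le A^{Cn}$. ∎

## Appendix C: Lower Bound in Theorem 1

We build a one-parameter family of random tables. Along it, the mean of $F$ changes quickly, while the mean of a low-degree approximation must change slowly.

Let $\chi(t)=1-(\sin t)/t$. Its spectrum is $[-1,1]$, and it lies between positive constant multiples of $\chi_0(t)=\min\{1,t^2\}$. Let $\mu_0(y)=3(1+|y|)^{-4}\mathbf 1[y\le0]$.

**Lemma 7.** *There are $c_1>0$ and a real Schwartz function $\phi$, with $\hat\phi=0$ on $(-1,1)$, such that*
$$\mu_t(y)=\mu_0(y)+c_1\int_1^\infty\chi(t/\lambda^2)\,\phi\Big(\frac{y+2}\lambda\Big)\frac{d\lambda}{\lambda^5}\tag{2}$$
*is a probability density for every real $t$, with the following properties:*

*(a) $\mu_t(y)\le C(1+|y|)^{-4}$ for all $y$;*

*(b) $\mu_t(y)\le Ct^2(1+y)^{-4}$ for $y>0$;*

*(c) $\mu_t([1,2])\ge ct^2$ for $|t|\le1$.*

*Proof.* Real Schwartz functions with $\hat\phi=0$ on $(-1,1)$ are dense in $L^1((0,\infty),(1+v)^7dv)$. Otherwise, Hahn–Banach gives a nonzero function of polynomial growth, supported on $[0,\infty)$, that annihilates them all. Its spectrum lies in $[-1,1]$, so it is entire. But it vanishes on a half-line, a contradiction.

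We can therefore choose $\phi$ with $\int_0^\infty|\phi-\mathbf 1_{[1,2]}|(1+v)^7dv$ below any prescribed absolute constant. Put
$$I_t(y)=\int_1^\infty\chi(t/\lambda^2)\phi(y/\lambda)\lambda^{-5}d\lambda.$$
For $y\ge2$ and $a=t/y^2$, substitution gives
$$I_t(y)=y^{-4}\int_0^y\chi(av^2)\,v^3\phi(v)\,dv .$$
We have $\chi(av^2)\ge c\chi_0(a)$ for $v\in[1,2]$, and $\chi(av^2)\le C\chi_0(a)(1+v)^4$ for all $v\ge0$. Our choice of $\phi$ then ensures
$$I_t(y)\ge c\,y^{-4}\chi_0(t/y^2)\qquad(y\ge2).\tag{3}$$
The bound $\chi(t/\lambda^2)\le C\chi_0(t)$, with the same substitution when $|y|\ge1$, gives
$$|I_t(y)|\le C\chi_0(t)(1+|y|)^{-4}\qquad(y\in\mathbb R).\tag{4}$$
Also $\int I_t=0$, because $\hat\phi(0)=0$.

Thus $\mu_t$ has integral one. It is nonnegative for $y>0$ by (3), and for $y\le0$ by (4) if $c_1$ is small. Properties (a) and (b) follow from (4), and (c) follows from (3). ∎

Since $E_n$ is nonincreasing, it suffices to treat $n\ge\Lambda$. Put $K=\lfloor A/2\rfloor$ and $\eta=\delta\Lambda/n\le\delta$, where $\delta\le1/2$ is a small absolute constant chosen last.

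**Step 1: a family of tables.** Set
$$(\alpha_1,\alpha_2)=\begin{cases}(\eta,\,0)&\text{balanced},\\ (\eta\sqrt{2p/q},\ 2\eta\sqrt p)&\text{skewed}.\end{cases}$$
In both cases $\alpha_1\le\eta$. Let $S(v)=(\sin v/v)^2$. Then $0\le S\le1$, $|v|S(v)\le1$, and $S\ge1/2$ on $[-1,1]$. For $y\in\mathbb R^K$ and $k\le K$, define
$$z_k=\eta\,y_k\,S(\alpha_1y_k)\,S(\alpha_2|y|),\qquad (a_k,b_k)=\begin{cases}\frac p2\,(1+z_k,\ 1-z_k)&\text{balanced},\\[2pt] \frac p2\,\big((1+z_k)^2,\ (1-z_k)^2\big)&\text{skewed}.\end{cases}$$
Divide the remaining mass equally among the other $2(A-K)$ entries, and call the table $w(y)$.

This table lies in $\mathcal D$. In the balanced case, $|z_k|\le1$. In the skewed case, $pz_k^2\le q/2$ and $p|z|^2\le1/4$. The first $K$ masses $p(1+z_k^2)$ therefore lie in $[p,q]$ and total at most $1/2$. The other masses lie in $[1/(2A),2/A]$.

Subgroup $k\le K$ has risk $1/2+z_k/2$ in the balanced case and $1/2+z_k/(1+z_k^2)$ in the skewed case. The others have risk $1/2$. So $f(y)=F(w(y))-1/2$ satisfies
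$$0\le f(y)\le\eta\max_k(y_k)_+,\qquad f(y)\ge\eta/8\ \text{ if }\alpha_2|y|\le1\text{ and some }y_k\in[1,2].\tag{5}$$

**Step 2: the mean of $F$.** Let $Y$ have independent coordinates with density $\mu_t$, and write $\mathbb E_t$ for its expectation. By (5) and Lemma 7(b),
$$0\le\mathbb E_tf\le\eta\int_0^\infty\min\{1,CKt^2y^{-3}\}\,dy\le C\eta\,(Kt^2)^{1/3}.\tag{6}$$
At $t=K^{-1/2}$, Lemma 7(c) shows that some coordinate lies in $[1,2]$ with probability at least $c$. Lemma 7(a) gives $\Pr(\alpha_2|Y|>1)\le C\alpha_2^2K\le C\delta^2$. Hence there is $c_2>0$ such that, for all small $\delta$,
$$\mathbb E_{K^{-1/2}}f\ge c_2\eta .\tag{7}$$

**Step 3: the mean of a polynomial.** Let $Q$ be any polynomial of degree at most $n$, and put $\Gamma(y)=Q(w(y))-1/2$. Write $\mathbb B_1,\mathbb B_2$ for the unit balls of $\ell_1^K,\ell_2^K$.

The function $y_kS(\alpha_1y_k)$ is bounded and has spectrum in $2\alpha_1\mathbb B_1$. The function $S(\alpha_2|y|)$ is entire and has spectrum in $2\alpha_2\mathbb B_2$, because $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$ for $\zeta\in\mathbb C^K$. As $\Gamma$ has degree at most $2n$ in $z$, it is bounded and has spectrum in
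$$\Sigma=4n\alpha_1\mathbb B_1+4n\alpha_2\mathbb B_2 .$$
The definition of $\Lambda$ gives $n\alpha_1\le\delta\sqrt{2A}$ and $n^2\alpha_2^2\le4\delta^2\sqrt A$. Using $\min\{1,(a+b)^2\}\le2|a|+2b^2$ and $A\le3K$, we find that every $\omega\in\Sigma$ satisfies
$$\sum_k\min\{1,\omega_k^2\}\le8n\alpha_1+32n^2\alpha_2^2\le\sigma\sqrt K,\qquad\sigma:=C\delta.\tag{8}$$

We claim that $t\mapsto\mathbb E_t\Gamma$ has spectrum in $[-\sigma\sqrt K,\sigma\sqrt K]$. Expand the product density using (2). This writes $\mathbb E_t\Gamma$ as an absolutely convergent superposition of the functions $\prod_{k\in I}\chi(t/\lambda_k^2)$, over $I\subseteq[K]$ and $\lambda_k\ge1$. The coefficient of such a function is
$$\prod_{k\in I}\frac{c_1}{\lambda_k^5}\ \int\Gamma(y)\prod_{k\in I}\phi\Big(\frac{y_k+2}{\lambda_k}\Big)\prod_{k\notin I}\mu_0(y_k)\,dy .$$
The function multiplying $\Gamma$ is integrable. Its Fourier transform is supported in the closed set where $|\omega_k|\ge1/\lambda_k$ for all $k\in I$. The integral vanishes unless this set meets the compact symmetric set $\Sigma$.

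If the two sets meet, (8) gives $\sum_{k\in I}\lambda_k^{-2}\le\sigma\sqrt K$. The product $\prod_{k\in I}\chi(t/\lambda_k^2)$ then has spectrum in the stated interval. This proves the claim.

**Step 4: contradiction.** Suppose $|Q-F|\le c_2\eta/4$ on $\mathcal D$, and let $H(s)=\eta^{-1}\mathbb E_{s/\sqrt K}\,\Gamma$. By (6) and (7),
$$H(1)-H(0)\ge c_2/2,\qquad|H(s)|\le C(1+|s|^{2/3}).$$
By Step 3, $H$ has spectrum in $[-\sigma,\sigma]$, and we may assume $\sigma\le1$. Fix a Schwartz function $\psi$ with $\hat\psi=1$ on $[-2,2]$. Then $H(s)=\int H(s-v/\sigma)\psi(v)\,dv$. So for $s\in[0,1]$,
$$|H'(s)|\le\sigma\int|H(s-v/\sigma)|\,|\psi'(v)|\,dv\le C\sigma^{1/3}.$$
For small enough $\delta$ this contradicts $H(1)-H(0)\ge c_2/2$. Hence $E_n\ge c_2\delta\Lambda/(4n)$. ∎

## Appendix D: Proof of Theorem 2

**Part (a).** By Theorem 5, using $\lceil C\Lambda/\varepsilon\rceil$ records per client gives reports with bias at most $\varepsilon/4$ and magnitude at most $A^{C\Lambda/\varepsilon}$. Apply Hoeffding's inequality and a union bound over $\Theta$, absorbing the factor $\varepsilon^{-2}$ into $A^{C\Lambda/\varepsilon}$. With probability at least $2/3$, every average report is within $\varepsilon/2$ of its risk. The minimizer is then $\varepsilon$-optimal.

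**Part (b).** Use the following problem. An example has features $(x_0,x_1)\in\{0,1\}^2$ and label $0$. Classifier $j\in\{0,1\}$ predicts $x_j$. Regard a table $w$ as a law of $(k,x_1)$, with $a_k=\Pr(k,x_1=1)$.

**Lemma 8.** *Let $\nu_0,\nu_1$ be distributions on $\mathcal D$ under which the means of $F$ differ by more than $2\varepsilon$. Put $M_i=\int w^{\otimes n}d\nu_i(w)$. If $N\cdot\mathrm{TV}(M_0,M_1)<1/3$, no learner succeeds.*

*Proof.* In population $i$, a client draws $w\sim\nu_i$. Its records have $(k,x_1)\sim w$ and an independent bit $x_0$, whose mean is the midpoint of the two means of $F$. Classifier $0$ has this midpoint as its risk, and classifier $1$ has risk $\int F\,d\nu_i$.

Each population thus has exactly one $\varepsilon$-optimal classifier, and the two differ. A successful learner identifies $i$ with probability at least $2/3$ in both cases. This requires total variation at least $1/3$ between the two laws of the data. ∎

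If $\varepsilon\le c$ and $n\le c\Lambda/\varepsilon$, Theorem 1 gives $E_n>\varepsilon$. Duality supplies $\nu_0,\nu_1$ with gap $2E_n$ and equal moments through degree $n$. Then $M_0=M_1$, and Lemma 8 applies for every $N$. ∎

**Extension to $m$ new clients.** Concatenate $m$ tables and divide by $m$. The result has parameters $(mA,p/m,q/m)$, for which $\Lambda$ grows by a factor of at most $m^{3/4}$. Concatenating record encodings in the same way gives $n$ independent unbiased encodings of this table. So part (a) applies to blocks of $m$ training clients.

For the lower bound, replace $\nu_i$ by $\lambda\nu_i+(1-\lambda)\delta_{w_0}$, where $F(w_0)=0$. The moments still agree. The gap in $\mathbb E\max_{j\le m}F(w_j)$ is a polynomial in $\lambda$ of degree at most $m$, and its derivative at zero has magnitude $2mE_n$. By Markov's polynomial inequality, the gap is at least $E_n/m$ for some $\lambda\in[0,1]$. The argument of Lemma 8 then applies unchanged.

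## Appendix E: Proof of Theorem 3

**Part (a).** Fix a model, a client and $t\in(0,1]$. A subgroup of positive mass receives $n_k\sim\mathrm{Bin}(n,\pi_k)$ records. By Hoeffding's inequality, the probability that it is unobserved or that its empirical risk errs by more than $t$ is at most
$$2\,\mathbb Ee^{-2n_kt^2}\le2\exp\big(-np(1-e^{-2t^2})\big)\le2e^{-npt^2/2}.$$
Take a union bound over subgroups and integrate in $t$. The empirical unified risk then has bias at most $C\sqrt{\log A/(np)}\le\varepsilon/4$. It lies in $[0,1]$, so Hoeffding's inequality across clients and a union bound over $\Theta$ finish the proof.

**Part (b).** Put $h=32\varepsilon\le1$ and $K=\lfloor A/2\rfloor$, and let $A$ be large in terms of $\gamma$. Give each subgroup $k\le K$ mass $p$ and risk $(1+z_k)/2$, where $|z_k|\le h$. The other subgroups share the remaining mass equally and have risk $1/2$. These tables lie in $\mathcal D$.

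**Step 1: two laws for one subgroup.** Let $D=\lfloor\frac\gamma2\log A\rfloor$. By the Chebyshev bound, every polynomial $f$ of degree at most $D$ satisfies
$$|f(h)|\le6^D\max_{[-h,0]}|f|\le A^\gamma\max_{[-h,0]}|f|.$$
Hahn–Banach gives a signed measure $\varsigma$ on $[-h,0]$, of norm at most $A^\gamma$, with $\int f\,d\varsigma=f(h)$ for all these $f$. Let $\alpha=1/\|\varsigma^+\|\in[A^{-\gamma},1]$. Then
$$\kappa_0=\alpha\varsigma^+,\qquad\kappa_1=\alpha(\delta_h+\varsigma^-)$$
are probability measures with equal moments through degree $D$.

**Step 2: their observations are close.** Temporarily give each client an independent Poisson number of records with mean $r/p$, where
$$r=\frac{c'\log A}{h^2},\qquad c'=\frac{\gamma e^{-6/\gamma}}{2e}.$$
Given the table, all counts are independent. In a subgroup with parameter $z$, the numbers $Z_+,Z_-$ of errors and correct predictions are Poisson with means $r(1\pm z)/2$. Call their joint law $W_z$.

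The likelihood ratio of $W_z$ to $W_0$ is $L_z=(1+z)^{Z_+}(1-z)^{Z_-}$, and $\mathbb E_{W_0}L_zL_{z'}=e^{rzz'}$. Let $\Delta=\int W_z\,d(\kappa_1-\kappa_0)(z)$. Cauchy–Schwarz and moment matching give
$$\|\Delta\|_1^2\le\sum_{j>D}\frac{r^j}{j!}(2h^j)^2\le4\sum_{j>D}e^{-6j/\gamma}\le8A^{-3}\le A^{-2}.\tag{9}$$

**Step 3: two populations.** Given $s\in[0,1]$, draw $z_1,\dots,z_K$ independently from $(1-s)\kappa_0+s\kappa_1$. Each $z_k$ is either $h$ or nonpositive, so
$$\mathbb E[F\mid s]=\frac12+\frac h2\varphi(s),\qquad\varphi(s)=1-(1-\alpha s)^K .$$
For large $A$ we have $\alpha K\ge1$. Let $d=\lfloor\sqrt{\alpha K}/3\rfloor$.

A polynomial of degree at most $d$ within $1/8$ of $\varphi$ on $[0,1]$ would rise by at least $3/8$ between $0$ and $1/(\alpha K)$. Markov's polynomial inequality bounds its derivative by $\frac94d^2\le\alpha K/4$, so no such polynomial exists.

By duality, there are two laws for $s$ with equal moments through degree $d$, under which the means of $\varphi$ differ by at least $1/4$. They induce distributions $\nu_0,\nu_1$ on tables whose means of $F$ differ by at least $h/8=4\varepsilon$.

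**Step 4: indistinguishability.** Given $s$, the counts in the first $K$ subgroups have law $(W+s\Delta)^{\otimes K}$, where $W=\int W_z\,d\kappa_0$. By (9), the coefficient of $s^j$ has norm at most $\binom KjA^{-j}\le1/j!$. The terms with $j\le d$ cancel between the two populations.

The other counts have the same law in both populations, and the counts are sufficient for the ordered sample. The two Poisson samples are therefore within total variation
$$\frac12\sum_{j>d}\frac1{j!}\le\frac1{(d+1)!}.$$

Take $c_\gamma=c'/2048$, so that $n\le r/(2p)$. For large $A$, the Poisson sample size is at least $n$ with probability at least $1/2$. The sample size is independent of the table, and the total variation at a fixed sample size is nondecreasing in that size. Hence
$$\mathrm{TV}(M_0,M_1)\le\frac2{(d+1)!}.$$
Finally, $d+1\ge A^{(1-\gamma)/2}/6$. For large $A$ and $N\le\exp(A^{1/2-\gamma})$, we get $N\cdot\mathrm{TV}(M_0,M_1)<1/3$, and Lemma 8 applies. ∎
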